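# Worst-case properties of the generalized maximum likelihood estimator with TC and DC kernels at high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract—** The generalized maximum likelihood (GML) and empirical Bayes (EB) hyper-parameter estimators are asymptotically equivalent for a fixed system and a growing sample. This paper asks whether they are equivalent, uniformly over systems, when the data are clean rather than long. For a finite impulse response model of order $n\ge3$, with $N>n$ observations, white Gaussian noise and the TC or DC kernel, we determine the worst-case mean squared output error at a large signal-to-noise ratio $r$, up to constants depending only on the condition number of the regression. Relative to least squares, it is of order $\log r$ for EB, with the true or the least squares noise variance, but of order $(r^\nu-1)/\nu$ for GML, where $\nu=(n-2)/(2N-n-2)$. For the TC kernel, a fixed regression and a system of true order below $n/2$, we show what this loss buys. As the noise vanishes, EB with the true variance has both a logarithmic worst-case loss and a polynomially small probability of a spurious last coefficient. No estimator without the variance has both. EB with the least squares variance keeps the first property, GML keeps the second, and each attains the best rate compatible with the property it keeps.

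**Index Terms—** Regularized system identification, generalized maximum likelihood, empirical Bayes, noise variance, worst-case mean squared error.

## I. Introduction

Kernel-based regularization is now a standard way to estimate impulse responses [1], [2]. Its hyper-parameters are usually tuned by the empirical Bayes (EB) method, which requires the noise variance. One may insert the least squares (LS) estimate of the variance, which gives the EBLS estimator. One may also maximize the marginal likelihood over the variance, which gives the generalized maximum likelihood (GML) estimator [3].

The asymptotic theory of these methods mainly concerns a fixed system and a growing sample. The limit of the EB estimator was obtained in [4] and its limiting distribution in [5]. Recent work compares estimators through higher-order terms of the mean squared error (MSE) at fixed model order, e.g., [6]. Zhang, Chen and Mu [7] proved that GML and EBLS have the same limit. They also observed that GML works when there are only as many observations as parameters, and they left the distinction between the two estimators to future work.

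In statistics, estimators that detect zero coefficients are known to have unbounded scaled maximal risk [8], and constrained risk inequalities quantify such trade-offs [9]. An unknown variance can raise the cost of model selection [10]. In sparse regression it forces a loss exponential in the complexity of the model search per observation [11]. These results do not determine the risk of a tuned kernel estimator.

In this paper, we ask how accurately GML recovers a system, in the worst case, when the noise is small. For the tuned-correlated (TC) and diagonal correlated (DC) kernels and white Gaussian noise, we give matching upper and lower bounds for all $N>n\ge3$. They show that GML loses a power of the signal-to-noise ratio where EB and EBLS lose a logarithm, even for a perfectly conditioned input. For the TC kernel, we also find the exact exponent near each system of true order below $n/2$. It is optimal among all estimators that do not use the noise variance and that suppress a spurious last coefficient as reliably as GML does. To our knowledge, these rates and their optimality are new.

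Sections II and III describe the estimators. Section IV states the results, Section V illustrates the exponents, and Section VI concludes. The proofs are in the Appendix.

## II. Regularized least squares estimators

Consider the finite impulse response model
$$Y=\Phi\theta_0+V,\qquad \Phi\in\mathbb R^{N\times n},$$
where the rows of $\Phi$ contain lagged inputs and $N$ counts the rows actually used. Write $G=\Phi^T\Phi$, let $\kappa$ be its condition number, and let $d=N-n$.

*Assumption 1:* The matrix $\Phi$ is deterministic with full column rank, $n\ge3$, and $V\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma>0$.

The LS estimate is $x=G^{-1}\Phi^TY$. With the noise variance absorbed into the kernel matrix $P$, the regularized estimate is
$$\hat\theta(P)=P(P+G^{-1})^{-1}x .$$
The matrix $P$ ranges over one of the following families, denoted by $\mathcal P$:
$$\text{TC: } P_{ij}=c\,\alpha^{\max(i,j)},\qquad \text{DC: } P_{ij}=c\,\alpha^{(i+j)/2}\rho^{|i-j|},$$
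where $c\ge0$, $0\le\alpha\le1$ and $|\rho|\le1$. As in [7], the MSE is $E\|\Phi(\hat\theta-\theta_0)\|^2$. For LS it equals $n\sigma^2$.

## III. The EB, EBLS and GML hyper-parameter estimators

Define
$$W=\|Y-\Phi x\|^2,\quad Z=\|\Phi x\|^2,\quad A(P)=x^T(P+G^{-1})^{-1}x,\quad B(P)=\log\det(I+GP).$$
For $Q=\Phi P\Phi^T+I$, one has $Y^TQ^{-1}Y=W+A(P)$ and $\log\det Q=B(P)$; see [7, Prop. 2]. Up to terms free of $P$, the criteria are therefore
$$\text{EB, EBLS: }\ A(P)/s+B(P),\qquad\quad \text{GML: }\ N\log\big(W+A(P)\big)+B(P),$$
with $s=\sigma^2$ for EB and $s=W/d$ for EBLS.

The infimum over $\mathcal P$ need not be attained. We therefore let $\hat P\in\mathcal P$ be any measurable choice whose criterion is within 1 of the infimum. Only the EB choice may depend on $\sigma$. All results hold for every such choice.

We write $\hat\theta=\hat\theta(\hat P)$ and $\hat A=A(\hat P)$. The GML estimate of the noise variance is $\hat\sigma^2_{\rm gml}=(W+\hat A)/N$.

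## IV. Main results

### A. Worst-case mean squared error

In this subsection, $C$ and the constants implicit in $\asymp$ depend only on $\kappa$. Put
$$\beta=\frac{n-2}{2},\qquad \nu=\frac{\beta}{d+\beta}=\frac{n-2}{2N-n-2}.$$
We first bound how much of the data each method can attribute to noise.

**Proposition 1.** Suppose that Assumption 1 holds, $d\ge1$, and the kernel is TC or DC. Whenever $W,Z>0$,
$$\text{EB, EBLS: }\ \hat A\,e^{\hat A/(2\beta s)}\le CZ,\qquad \text{GML: }\ \hat A\Big(1+\frac{\hat A}{2W}\Big)^{d/\beta}\le CZ. \tag{1}$$
In particular, $\hat\sigma^2_{\rm gml}\le C\,(W/N)^{1-\nu}(\|Y\|^2/N)^{\nu}$.

The last bound allows the GML noise estimate to grow with the output power. The next theorem shows that this affects the estimated system. Define the worst-case MSE relative to LS by
$$\mathcal R(r)=\sup_{\|\Phi\theta_0\|^2\le r\,n\sigma^2}\frac{E\|\Phi(\hat\theta-\theta_0)\|^2}{n\sigma^2},$$
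where $r$ is the signal-to-noise ratio per parameter.

**Theorem 1.** Suppose that Assumption 1 holds, $d\ge1$, and the kernel is TC or DC. There is $r_0$, depending only on $\kappa$, such that for all $r\ge r_0$,
$$\mathcal R_{\rm eb}(r)\asymp\mathcal R_{\rm ebls}(r)\asymp\log r,\qquad \mathcal R_{\rm gml}(r)\asymp\frac{r^\nu-1}{\nu}.$$

The theorem allows $n$, $N$ and $r$ to vary together. For example, an input of period $n$ with a flat spectrum gives $\kappa\le2$ for every $N\ge n$.

The ratio of the two rates is $(e^u-1)/u$ with $u=\nu\log r$, and $n/(6N)\le\nu\le n/N$. This gives the range in which the methods are comparable.

**Corollary 1.** Along any sequence of problems satisfying the hypotheses of Theorem 1 with bounded $\kappa$ and large enough $r$, the ratio $\mathcal R_{\rm gml}/\mathcal R_{\rm ebls}$ is bounded if and only if $n\log r=O(N)$.

The lower bounds come from a direct path followed by a weak echo. Without residual degrees of freedom, GML fails to recover such a system however small the noise is. Let $e_j$ denote the $j$th unit vector.

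**Proposition 2.** Suppose that Assumption 1 holds, $N=n$, and the kernel is TC or DC. There is $\varepsilon_0>0$, depending only on $\kappa$, with the following property. Let $\theta_0=e_1+\varepsilon e_n$ with $0<\varepsilon\le\varepsilon_0$. With probability tending to one as $\sigma\to0$, every $P\in\mathcal P$ with
$$\|\hat\theta(P)-\theta_0\|\le\varepsilon/(4\sqrt\kappa)$$
has a GML criterion more than 1 above the infimum.

### B. An unavoidable trade-off

We next show what GML gains in return. Here $\Phi$ is fixed, $\sigma\to0$, and constants may depend on $\Phi$ and on a nominal system $\theta^*$.

*Assumption 2:* We have $d\ge1$, and the last nonzero coefficient of $\theta^*$ has index $k$ with $1\le k<n/2$.

Let $\mathcal U=\{\theta:\|\theta-\theta^*\|\le|\theta_k^*|/4\}$. For any estimator $\hat\theta$, define
$$M(\sigma)=\sup_{\theta_0\in\mathcal U}E\|\Phi(\hat\theta-\theta_0)\|^2,\qquad F(\sigma)=\Pr{}_{\theta_0=\theta^*}\big(|\hat\theta_n|\ge\sigma\big).$$
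Since $\theta_n^*=0$, the quantity $F$ is the probability of a spurious last coefficient as large as the noise. For LS it is a positive constant. Put
$$\beta_k=\frac{(n-2k)(n-2k+1)}{2(n-k)},\qquad\text{so that }\beta_1=\beta .$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and the kernel is TC. Then, as $\sigma\to0$:

| | $M(\sigma)$ | $F(\sigma)$ |
|---|---|---|
| EB | $\asymp\sigma^2\log(1/\sigma)$ | $=\sigma^{\beta_k+o(1)}$ |
| EBLS | $\asymp\sigma^2\log(1/\sigma)$ | $\asymp(\log(1/\sigma))^{-d/2}$ |
| GML | $\asymp\sigma^{2d/(d+\beta_k)}$ | $\asymp\sigma^{\beta_k}$ |

Thus EBLS matches EB in the first column, and GML matches its exponent in the second. No estimator without the noise variance can match both.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. There are $c_0,\tau_0>0$ such that, for every measurable estimator $\hat\theta(Y)$ not depending on $\sigma$ and all $0<2\sigma\le\tau\le\tau_0$,
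$$M(\sigma)\le c_0\tau^2\quad\Longrightarrow\quad F(\tau)\ge c_0(\sigma/\tau)^d. \tag{2}$$
Consequently, for any $b>0$ and as $\sigma\to0$:

1. if $F(\sigma)=O(\sigma^b)$, then $M(\sigma)\gtrsim\sigma^{2d/(d+b)}$;
2. if $M(\sigma)=O(\sigma^{2d/(d+b)})$, then $F(\sigma)\gtrsim\sigma^b$;
3. if $M(\sigma)=O(\sigma^2\log(1/\sigma))$, then $F(\sigma)\gtrsim(\log(1/\sigma))^{-d/2}$.

Hence, in the EBLS and GML rows of Theorem 2, neither rate can be improved while the other is kept.

## V. Numerical illustration

For fixed $\Phi$, Theorem 1 shows that the worst-case root MSE of GML over $\|\Phi\theta_0\|\le1$ is of order $\sigma^{1-\nu}$. Table I evaluates this exponent for $n=200$, the order used in [7]. Its last row is the noise reduction that halves $\sigma^{1-\nu}$; the corresponding figure for LS is 6.0 dB. The entries are computed from the formula and are not simulations.

**TABLE I.** Worst-case exponent of GML for $n=200$.

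| $N$ | 201 | 220 | 400 | 7800 |
|---|---|---|---|---|
| $1-\nu$ | 0.010 | 0.168 | 0.669 | 0.987 |
| Noise reduction (dB) | 602 | 35.8 | 9.0 | 6.1 |

The experiments in [7] use 200 and 7800 rows. They average over random systems at moderate noise levels, so their favorable results for GML are compatible with these worst-case statements.

## VI. Concluding remark

GML and EBLS have the same large-sample limit, but with the TC and DC kernels their worst-case errors grow differently with the signal-to-noise ratio. For the TC kernel near short impulse responses, they attain two different points of one optimal trade-off. We have not treated the second-order stable spline kernel or the local exponents of the DC kernel, and we have not optimized the dependence on $\kappa$.

## Appendix

In parts A–D, $C$ depends only on $\kappa$ unless stated otherwise. We often use $n\le6\beta$.

### A. Preliminaries

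Since $\mathcal P$ is a cone, we may rescale $\Phi$, $\theta_0$ and $P$ so that the smallest eigenvalue of $G$ is 4. This only multiplies the threshold in $F$ by a fixed constant, which does not affect the arguments. Write $\|v\|_G^2=v^TGv$, so that $4\|v\|^2\le\|v\|_G^2\le4\kappa\|v\|^2$.

Both kernels have a bidiagonal factorization $TPT^T=\operatorname{diag}(p)$ [12], [13], which can be checked directly.

- **TC.** Take $(Tv)_j=v_j-v_{j+1}$ for $j<n$ and $(Tv)_n=v_n$. With $l_j=c\alpha^j(1-\alpha)$, we have $p_j=l_j$ for $j<n$ and $p_n=c\alpha^n$.
- **DC.** Take $T=T_a$, where $a=\rho\sqrt\alpha$, $(T_av)_1=v_1$ and $(T_av)_j=v_j-av_{j-1}$ for $j\ge2$. With $l_j=c\alpha^j(1-\rho^2)$, we have $p_1=c\alpha$ and $p_j=l_j$ for $j\ge2$.

In both cases $\|T\|\le2$, $\det T=1$ and $p_j\ge l_j$, and $l$ is a nonincreasing geometric sequence. Put $w=Tx$ and $L(p)=\sum_j\log_+p_j$, where $\log_+y=\log\max(1,y)$.

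Completing the square gives, for any positive semidefinite $P$,
$$A(P)=\min_{v\in\operatorname{range}P}\big\{\|x-v\|_G^2+v^TP^+v\big\}, \tag{3}$$
with minimizer $\hat\theta(P)$. For $P\in\mathcal P$ the penalty equals $\sum_j(Tv)_j^2/p_j$, with $0/0=0$.

**Lemma 1.** For $P\in\mathcal P$,
$$\|x-\hat\theta(P)\|_G^2\le A(P),\qquad (T\hat\theta(P))_j^2\le p_jA(P), \tag{4}$$
$$\sum_j\frac{w_j^2}{1+p_j}\le A(P)\le\min\Big\{Z,\sum_j\frac{w_j^2}{p_j}\Big\}, \tag{5}$$
$$L(p)\le B(P)\le L(p)+n\log(8\kappa). \tag{6}$$

*Proof.* Equation (3) gives (4) and the upper bound in (5). Let $\Gamma=TG^{-1}T^T$ and $D=\operatorname{diag}(p)$. Then $\Gamma\preceq I$ and $\det\Gamma\ge(4\kappa)^{-n}$. The remaining bounds follow from $A=w^T(\Gamma+D)^{-1}w$ and
$$e^B=\det(\Gamma+D)/\det\Gamma=\det(I+D^{1/2}\Gamma^{-1}D^{1/2}).\qquad\blacksquare$$

### B. The cost of fitting the data more closely

Define $\beta_m$ by the formula of Section IV-B for $m\le n/2$, and put $\beta_m=0$ for $m>n/2$. This sequence is nonincreasing, and
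$$(\beta_m+2m-1)(n-m)=n(n-1)/2\qquad(m\le n/2). \tag{7}$$

**Lemma 2.** Let $l$ be a positive geometric sequence with $l_n<1$. If $b\ge0$, $m<n$ and $e^{b(n-m)}\le\min(l_m,h)$, then
$$b\,n(n-1)/2\le L(l)+\beta_m\log h .$$

*Proof.* If $m\le n/2$, then
$$L(l)\ge\sum_{j=1}^{2m-1}\log l_j=(2m-1)\log l_m\ge(2m-1)b(n-m),$$
and (7) gives the claim. If $m\ge(n+1)/2$, the affine function $j\mapsto\log l_j-b(n-j)$ is nonnegative at $m$ and negative at $n$. It is therefore nonnegative at $(n+1)/2$, so its sum over $j=1,\dots,n$ is nonnegative. ∎

The next lemma is the main step.

**Lemma 3.** Let $P\in\mathcal P$, $x\ne0$, $A=A(P)$ and $h=Z/A\ge1$. For every $t\ge1$ there is $P'\in\mathcal P$ with
$$A(P')\le A/t,\qquad B(P')\le B(P)+n\log t+\beta\log h+Cn. \tag{8}$$
For the TC kernel, suppose also that $1+p_k\ge h/C'$ for some $k<n/2$ and $C'\ge1$. Then $\beta$ may be replaced by $\beta_k$, with $C$ depending also on $C'$.

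*Proof.* It suffices to find $P''\in\mathcal P$, with factorization $(T'',q)$, such that
$$\sum_j(T''x)_j^2/q_j\le18A,\qquad L(q)\le L(p)+\beta\log h+Cn. \tag{9}$$
Indeed, $P'=18tP''$ then satisfies (8), by (5) and (6).

Put $f_j=\max\{1,\min(p_j,h)\}$. Since $1/f_j\le2/(1+p_j)+1/h$ and $\|w\|^2\le Z$,
$$\sum_jw_j^2/f_j\le3A. \tag{10}$$
The first part of (9) thus holds whenever $T''=T$ and $q\ge f$ entrywise. If $l_n\ge1$, take $P''=P$. From now on assume $l_n<1$.

*TC kernel.* Let $b=\max_{j<n}(\log f_j)/(n-j)$, attained at $j=m$.

If $b<1/n$, then $f_j\le e$ for $j<n$. Choose $P''$ with $1/(1-\alpha'')=\max(n,p_n)$ and $l''_n=e$. Then $e\le q_j\le e^2$ for $j<n$ and $q_n=e\max(n,p_n)$. Hence $q\ge f$ and $L(q)\le L(p)+3n$.

If $b\ge1/n$, then $1<f_m=e^{b(n-m)}\le\min(l_m,h)$. As $l_n<1$, this forces $0<\alpha<e^{-b}$. Choose $\alpha''=e^{-b}$ and $l''_n=1$. Then $q_j=e^{b(n-j)}\ge f_j$ for $j<n$, and
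$$f_n\le\frac1{1-\alpha}\le q_n=\frac1{1-e^{-b}}\le n+1 .$$
Thus $L(q)\le bn(n-1)/2+\log(n+1)$, and Lemma 2 gives (9).

The refinement needs an argument only in this last case. If $m\ge k$, use $\beta_m\le\beta_k$. If $m<k$, then $b\le(\log h)/(n-k)$, while
$$L(p)\ge(2k-1)\log_+p_k\ge(2k-1)\log\big(h/(2C')\big).$$
Equation (7) now gives (9) with $\beta_k$.

*DC kernel.* Suppose first that $|a|<1$. For $\gamma\in(a^2,1]$, take the DC kernel with decay $\gamma$, correlation $a/\sqrt\gamma$ and $l''_n=1$. It has the same matrix $T_a$, and
$$q_1(\gamma)=\frac{\gamma^{1-n}}{1-a^2/\gamma},\qquad q_j(\gamma)=\gamma^{j-n}\quad(j\ge2).$$
Some $\gamma$ satisfies $q(\gamma)\ge f$. If $p_2>1$, then $\gamma=\alpha$ does, because $q(\alpha)=p/l_n$. If $p_2\le1$, any $\gamma$ close enough to $a^2$ does. Take the largest such $\gamma$. If $\gamma<1$, then $q_m=f_m$ for some $m<n$, and there are two cases.

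- If $m=1$, then $\gamma^{1-n}\le f_1$. Hence $L(q)\le(1+\beta)\log f_1\le L(p)+\beta\log h$.
- If $m\ge2$, then $f_m>1$, so $l_1\ge p_2>1$ and $\gamma\ge\alpha$. Lemma 2 with $b=\log(1/\gamma)$ gives
$$L(q)\le L(l)+\beta\log h-\log(1-a^2/\alpha)=L(p)+\beta\log h.$$

There remain the cases $\gamma=1$ and $|a|=1$. In both, $f_j=1$ for $j\ge2$ and $1-a^2\le1/f_1$. Put $\epsilon=1/(nf_1)$ and $a'=(1-\epsilon)a$. Take the DC kernel with decay 1, correlation $a'$ and $l_n''=1$, so that $q=(1/(1-a'^2),1,\dots,1)$.

Since $\epsilon\le1-a'^2\le2/f_1$, we have $q\ge f/2$ and $L(q)\le L(p)+\log n$. Moreover, $\|T_a^{-1}\|\le n$ and (10) give
$$\|T_{a'}x-w\|^2\le\epsilon^2n^2\|w\|^2\le3A .$$
Hence $\sum_j(T_{a'}x)_j^2/q_j\le2(6A)+2(3A)=18A$. ∎

### C. Proof of Proposition 1

Apply Lemma 3 to $\hat P$, and compare the criteria at $\hat P$ and $P'$. For EB and EBLS this gives
$$(1-1/t)\,\hat A/s\le n\log t+\beta\log(Z/\hat A)+Cn, \tag{11}$$
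and $t=2$ proves the first inequality in (1).

For GML take $t=2+\hat A/W$, for which $(W+\hat A)/(W+\hat A/t)=t/2$. Then
$$N\log(t/2)\le n\log t+\beta\log(Z/\hat A)+Cn.$$
Hence $d\log(t/2)\le\beta\log(Z/\hat A)+Cn$, which is the second inequality. It implies $\hat A\le CZ^\nu W^{1-\nu}$, and $W,Z\le\|Y\|^2$ gives the last claim. ∎

### D. Proofs of Theorem 1 and Proposition 2

For Theorem 1, choose units with $\sigma=1$ and assume $r\ge e$. Put
$$\delta=d/\beta,\qquad \varphi_\delta(y)=(1+y/\delta)^\delta,\qquad \psi=(r^\nu-1)/\nu.$$
Then $\varphi_{\delta+1}(\psi)=r$ and $\log r\le\psi\le r$.

*Upper bounds.* By (4), the MSE is at most $2E\hat A+2n$. Also $EZ\le2nr$, $EW=d$ and $Es=1$. Put $y=E\hat A/(2\beta)$.

The left sides of (1) are perspectives of convex functions, so they are jointly convex in $(\hat A,s)$ and $(\hat A,W)$, respectively. For EB and EBLS, Jensen's inequality gives $ye^y\le Cr$, hence $y\le C\log r$.

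For GML it gives $y\varphi_\delta(y)\le C_1r$, where we may take $C_1\ge1$. Let $u=y/(2C_1)$. Either $u<1\le\psi$, or
$$\varphi_{\delta+1}(u)\le(1+u)\varphi_\delta(u)\le2u\varphi_\delta(y)\le r.$$
In both cases $u\le\psi$, as required.

The lower bounds use the following lemma, which also holds when $d=0$.

**Lemma 4.** Let $\theta_0=He_1+Je_n$ with $0<J\le H$.

1. If $P\in\mathcal P$ and $\|\hat\theta(P)-\theta_0\|_G\le J/2$, then $e^{B(P)}\ge\big(HJ/(8A(P))\big)^n$.
2. The matrix $P_0=(H/J)^2e_1e_1^T$ lies in the closure of $\mathcal P$. If $\|x-\theta_0\|_G^2\le2J^2$, then $A(P_0)\le13\kappa J^2$ and $e^{B(P_0)}\le5\kappa H^2/J^2$.

*Proof.* For part 1, we have $e^B\ge\prod_jl_j=(l_1l_n)^{n/2}$. It thus suffices to show that $l_1\ge H^2/(8A)$ and $l_n\ge J^2/(8A)$. We use (4) together with $\|T(\hat\theta(P)-\theta_0)\|\le J/2$.

For TC, $T\theta_0=He_1-Je_{n-1}+Je_n$. Hence $l_1=p_1\ge H^2/(4A)$ and $p_{n-1},p_n\ge J^2/(4A)$. The bound on $l_n$ follows from $l_n=\alpha p_{n-1}=(1-\alpha)p_n$.

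For DC, $T\theta_0=He_1-aHe_2+Je_n$. Hence $p_1\ge H^2/(4A)$ and $l_n\ge J^2/(4A)$. If $\rho^2\le1/2$, then $l_1\ge p_1/2$. Otherwise $0<\alpha<2a^2$, and there are two cases.

- If $|a|H\ge J$, then $p_2\ge a^2H^2/(4A)$, so $l_1=p_2/\alpha\ge H^2/(8A)$.
- If $|a|H<J$, then $l_1\ge l_n/\alpha\ge H^2/(8A)$.

For part 2, let $\alpha\downarrow0$ with $c\alpha=(H/J)^2$ to obtain $P_0$. Then use $v=He_1$ in (3), and $e^{B(P_0)}=1+G_{11}H^2/J^2$. ∎

*Lower bounds.* Take $H^2=nr/(8\kappa)$ and $J^2=n\mu$, where $\mu=c_1\psi$ for GML and $\mu=c_1\log r$ otherwise. The constant $c_1\le1/(8\kappa)$ is chosen below, and $r_0$ is then chosen so that $\mu\ge1$. Thus $J\le H$ and $\|\theta_0\|_G^2\le nr$.

Consider the event
$$\mathcal E=\{\|x-\theta_0\|_G^2\le2n,\ \ d/2\le W\le24d\}.$$
The two variables are independent, with laws $\chi^2_n$ and $\chi^2_d$. The Markov and Paley–Zygmund inequalities give $\Pr(\mathcal E)\ge1/48$. We show that $\|\hat\theta-\theta_0\|_G>J/2$ on $\mathcal E$, which yields $\mathcal R(r)\ge\mu/192$.

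Suppose otherwise. By continuity, the criterion at $\hat P$ is at most 1 above its value at $P_0$.

For GML, the weighted arithmetic–geometric mean inequality gives $(W+\hat A)^N\ge W^d(N\hat A/n)^n$. Lemma 4 then yields
$$W^d\Big(\frac{NHJ}{8n}\Big)^n\le C\,(W+13\kappa J^2)^N\frac{H^2}{J^2}.$$
On $\mathcal E$ we have $W+13\kappa J^2\le CNJ^2/n$. Applying this to $n$ of the $N$ factors gives
$$(H^2/J^2)^\beta\le C^n(1+26\kappa J^2/d)^d .$$
Take the power $1/\beta$ and use the mean inequality again. For some $C_2$ independent of $c_1$,
$$r\le C_2\mu\,\varphi_\delta(C_2\mu)<(1+C_2\mu)\varphi_\delta(C_2\mu)\le\varphi_{\delta+1}(2C_2\mu).$$
This is impossible if $c_1\le1/(2C_2)$.

For EB and EBLS, $1/2\le s\le24$ on $\mathcal E$, and
$$\hat A/s-n\log\hat A\ge-n\log(ns)\ge-n\log(24J^2).$$
Lemma 4 then gives $\beta\log(H^2/J^2)\le Cn\mu$. Hence $r\le e^{C_3\mu}$ with $C_3$ independent of $c_1$, which is impossible if $c_1<1/C_3$. This proves Theorem 1. ∎

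*Proof of Proposition 2.* Here $W=0$, and after rescaling $J/H=\varepsilon$. The hypothesis of Lemma 4(2) holds with probability tending to one. Any $P$ as in the proposition satisfies the hypothesis of Lemma 4(1), so its criterion is at least $n\log(HJ/8)$. This exceeds the criterion at $P_0$ by at least
$$(n-2)\log(1/\varepsilon)-n\log(104\kappa)-\log(5\kappa).$$
Since $n\le3(n-2)$, the difference exceeds 1 for $\varepsilon\le\varepsilon_0(\kappa)$. ∎

### E. Proof of Theorem 3

We let a random signal imitate a higher noise level, a device familiar from lower bounds with unknown variance [11], [14].

Draw $\theta_0\sim\mathcal N(\theta^*,(\tau^2-\sigma^2)G^{-1})$ and generate $Y$ with noise level $\sigma$. Then $x\sim\mathcal N(\theta^*,\tau^2G^{-1})$, exactly as for the system $\theta^*$ with noise level $\tau$.

The residual is independent of $x$ in both experiments. In orthonormal coordinates, its law is $\mathcal N(0,\sigma^2I_d)$ in the first and $\mathcal N(0,\tau^2I_d)$ in the second. The ratio of the densities of $Y$ is therefore at most $(\tau/\sigma)^d$. In the first experiment, it follows that
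$$\Pr(|\hat\theta_n|\ge\tau)\le(\tau/\sigma)^dF(\tau).$$

Since $\tau^2-\sigma^2\ge3\tau^2/4$, the event $\{\theta_0\in\mathcal U,\ |\theta_{0,n}|\ge2\tau\}$ has probability at least some $c_2>0$ for all small $\tau$. For each such $\theta_0$, Markov's inequality gives
$$\Pr(|\hat\theta_n|<\tau\mid\theta_0)\le CM(\sigma)/\tau^2\le1/2$$
if $c_0$ is small. Thus $\Pr(|\hat\theta_n|\ge\tau)\ge c_2/2$, which proves (2).

The three consequences follow by taking, for a small constant $\epsilon>0$, respectively
$$\tau=\epsilon\sigma^{d/(d+b)},\qquad \sigma=\epsilon\tau^{(d+b)/d},\qquad \sigma=\epsilon\tau/\sqrt{\log(1/\tau)}.\qquad\blacksquare$$

### F. Proof of Theorem 2

Constants may now depend on $\Phi$ and $\theta^*$. Put $X=\|x-\theta^*\|_G^2$, $U=W+X$ and $\zeta=n-2k+1-\beta_k$. By (7), $\zeta>0$.

**Lemma 5.** There is $u_0>0$ such that, for the TC kernel,
$$(\hat\theta_n^2/s)^\zeta\le Cs^{\beta_k}e^{X/s}\quad\text{for EB and EBLS, if }X+s\le u_0, \tag{12}$$
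$$(\hat\theta_n^2/U)^\zeta\,(W/U)^d\le CU^{\beta_k}\quad\text{for GML, if }U\le u_0. \tag{13}$$

*Proof.* For $0<u\le2^{-k}$, let $P_u$ be the TC kernel with $\alpha=u^{1/k}$ and $l_j=u^{(j-2k)/k}$. Since $(T\theta^*)_j=0$ for $j>k$, equation (3) with $v=\theta^*$ and (6) give
$$A(P_u)\le X+Cu,\qquad B(P_u)\le(2k-1)\log(1/u)+C .$$
Comparing $\hat P$ with $P_s$ or $P_U$ yields, respectively,
$$e^{\hat A/s+B(\hat P)}\le Cs^{1-2k}e^{X/s},\qquad (W+\hat A)^Ne^{B(\hat P)}\le CU^{N-2k+1}. \tag{14}$$
As $B\ge0$, these bounds make $\hat A$ arbitrarily small when $u_0$ is small.

For small $u_0$ we thus have $|\hat\theta_n|\le1$ by (4), and $|w_k|\ge|\theta_k^*|/2$. By (5), the factorization of $\hat P$ satisfies $l_k=p_k\ge1/(C\hat A)$.

It also satisfies $l_n\ge\hat\theta_n^2/(C\hat A)$. If $\alpha\le1/2$, this follows from $l_n\ge p_n/2$ and (4). Otherwise it follows from $l_n\ge2^{-n}l_k$.

Since $l$ is geometric, (7) gives $\prod_jl_j=l_k^{\,n-\zeta}l_n^{\,\zeta}$. Hence
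$$e^{B(\hat P)}\ge|\hat\theta_n|^{2\zeta}/(C\hat A^n).$$
Insert this in (14), and use $e^{\hat A/s}\ge(\hat A/s)^n/n!$ or $(W+\hat A)^N\ge W^d\hat A^n$. ∎

*Upper bounds on $M$.* Let $\Omega=\{\|x-\theta^*\|\le|\theta_k^*|/2\}$. Uniformly over $\theta_0\in\mathcal U$, its complement has probability at most $Ce^{-1/(C\sigma^2)}$. As $\hat A\le Z$, the complement contributes negligibly to $E\hat A$.

On $\Omega$ we have $Z\le C$ and $|w_k|\ge|\theta_k^*|/4$. By (5), the refinement in Lemma 3 applies, so (1) and (11) hold with $\beta_k$ in place of $\beta$. Thus
$$\hat A\le Cs\big(1+\log_+(1/s)\big)\ \text{ for EB and EBLS},\qquad \hat A\le CW^{d/(d+\beta_k)}\ \text{ for GML}.$$
The laws of $s/\sigma^2$ and $W/\sigma^2$ do not depend on $\sigma$. Taking expectations and using (4) gives the three upper bounds.

*Upper bounds on $F$.* Under $\theta^*$, the variables $X'=X/\sigma^2$ and $W'=W/\sigma^2$ are independent, with laws $\chi_n^2$ and $\chi^2_d$. Note that $\Pr(W'\le y)\le Cy^{d/2}$.

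Outside an event whose probability is smaller than every power of $\sigma$, we have $X'+W'\le\log^2(1/\sigma)$. Lemma 5 then applies for small $\sigma$. Suppose in addition that $|\hat\theta_n|\ge\sigma$.

- For EB, (12) gives $X'\ge2\beta_k\log(1/\sigma)-C$. This has probability $\sigma^{\beta_k+o(1)}$.
- For EBLS, (12) gives $W'\le CX'/\log(1/\sigma)$. This has probability at most $C(\log(1/\sigma))^{-d/2}$.
- For GML, (13) gives $W'^d\le C\sigma^{2\beta_k}(W'+X')^{N-2k+1}$. For small $\sigma$ this forces $W'\le1$, and hence $W'^d\le C\sigma^{2\beta_k}(1+X')^N$. Conditioning on $X'$ bounds the probability by $C\sigma^{\beta_k}E(1+X')^{N/2}$.

*Lower bounds.* Theorem 3 and these upper bounds give both lower bounds for GML and the lower bound on $F$ for EBLS.

To bound $M$ for EB and EBLS, take $\theta_0=\theta^*+Je_n$ with $J^2=\epsilon\sigma^2\log(1/\sigma)$. This system lies in $\mathcal U$ for small $\sigma$. With probability at least $1/48$,
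$$\|x-\theta_0\|_G^2\le2n\sigma^2\quad\text{and}\quad\sigma^2/2\le s\le24\sigma^2.$$
On this event $X/s\le C\epsilon\log(1/\sigma)+C$. For small fixed $\epsilon$, the right side of (12) tends to zero, so $|\hat\theta_n|\le J/2$ for small $\sigma$. Hence $M(\sigma)\gtrsim J^2$.

It remains to bound $F$ for EB. Fix $\epsilon>0$. On $\Omega$, inequality (11) with $\beta_k$ and a large fixed $t$ gives, for small $\sigma$,
$$\hat A\le2(1+\epsilon)\beta_k\sigma^2\log(1/\sigma).$$
Let $g=(G^{-1})_{nn}$. Under $\theta^*$ we have $x_n\sim\mathcal N(0,g\sigma^2)$, and (4) gives $|x_n-\hat\theta_n|^2\le g\hat A$. For small $\sigma$, it follows that $|\hat\theta_n|\ge\sigma$ on
$$\Omega\cap\{x_n^2\ge2(1+2\epsilon)\beta_k\,g\sigma^2\log(1/\sigma)\}.$$
This event has probability $\sigma^{(1+2\epsilon)\beta_k+o(1)}$. Letting $\epsilon\downarrow0$ completes the proof. ∎
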